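# An all-or-nothing stability law for the sequential profile Lasso in ultra-high-dimensional Gaussian partially linear models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how the list of predictors screened by the sequential profile Lasso responds to a change in the responses. We assume independent standard normal predictors, normal errors, profiling by projection, $n^{1+\delta}\le p\le \exp(n^{3/10})$, and sparse signals strong enough to be selected first. The list contains $K$ further predictors, where $\sqrt n(\ln n)^2/\ln p\le K\le c_0n/\ln p$. There is a critical perturbation size $\tau_c=\sigma\sqrt{\ln p}/K$. With probability tending to one, a perturbation of size $o(\tau_c/\ln n)$ in a fixed direction changes nothing. A perturbation of size $\tau_c(\ln n)^3$, even in a single response, replaces a number of predictors of exact order $\min\{K,K^2(\ln p)^2/n\}$. This order stays the same as the perturbation grows, up to an explicit limit that is polynomially larger. When one response is redrawn, the number of irrelevant predictors that remain on the list has exact order $\min\{K,n/(\ln p)^2\}$.

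**KEYWORDS** Sequential profile Lasso; orthogonal matching pursuit; partially linear model; stability; inverse first-passage problem; ultra-high-dimensional data

## 1. Introduction

When the number of predictors $p$ far exceeds the sample size $n$, an analysis usually begins by reducing the predictors to a manageable list. Fan and Lv (2008) did this by marginal correlation, Wang (2009) by forward regression, and Luo and Chen (2014) by the sequential Lasso. For the partially linear model
$$Y=g(U)+\boldsymbol X^{\mathrm T}\boldsymbol\beta+\varepsilon,\tag{1}$$
Liang, Wang, and Tsai (2012) combined forward regression with the profile technique. Li, Li, and Tong (2017) did the same for the sequential Lasso and called the result SPLasso. These authors prove that the list contains every relevant predictor with probability tending to one. Since the number of relevant predictors is unknown, lists are often made deliberately long, and this theory does not say whether they can be reproduced.

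The question arises in the data analysis of Li et al. (2017). Their training sets contained 90 of 97 patients, yet the selected genes often varied between splits. Breiman (1996) argued, from a simple analytic case and simulations, that subset selection is unstable. Xu, Caramanis, and Mannor (2012) proved that sparse methods lack uniform stability, a worst-case property. Remedies based on resampling or ensembles are studied by Meinshausen and Bühlmann (2010), Ma and Sun (2026), and Barber and Samworth (2026). For Gaussian designs, Tropp and Gilbert (2007), Joseph (2013) and Su (2018) describe greedy paths up to the first false selection. None of these works determines how small a perturbation can alter a greedy list on a typical sample, or how much of the list it alters.

We answer both questions for SPLasso. We assume independent normal predictors and errors, profiling by projection, and signals that are selected first. The precise conditions, including the ranges of $p$ and of the number $K$ of further steps, are (C1)–(C6) below. Put
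$$m=\frac{n}{(\ln p)^2},\qquad w=\min\Big\{\frac{K^2}{m},\,m\Big\},\qquad \tau_c=\frac{\sigma\sqrt{\ln p}}{K}.\tag{2}$$
Perturbations smaller than $\tau_c$ by more than a logarithmic factor have no effect. Every perturbation size from $\tau_c(\ln n)^3$ up to $o(\sigma\sqrt{w\ln p})$ has an effect of the same order: about $\min\{K,K^2/m\}$ predictors are replaced. In that range the replaced fraction tends to zero exactly when $K/m\to0$, and to one exactly when $K/m\to\infty$.

The mechanism is a feedback loop. Heuristically, if two runs differ in $D$ predictors, their residuals differ by an angle of order $(D\ln p/n)^{1/2}$. This pushes about $(DK^2/m)^{1/2}$ predictors across the selection boundary. Because of the square root, $D=0$ is unstable, and $D$ grows until it is of order $K^2/m$ or $K$.

To make this rigorous, we follow one persistent disagreement through all time scales. This requires two-sided bounds on the density of predictors just below the selection boundary. That boundary solves a discrete inverse first-passage problem, whose continuous version is studied by Chen, Cheng, Chadam, and Saunders (2011). Our diffuse-and-cut recursion resembles that of De Masi, Ferrari, Presutti, and Soprano-Loto (2019). The density bounds are analogues of the quadratic growth estimates for obstacle problems (Caffarelli, 1998), and we prove them directly.

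Section 2 describes the procedure and the perturbation. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendices.

## 2. Sequential profile Lasso

Let $\boldsymbol Y\in\mathbb R^n$, $\mathbf X\in\mathbb R^{n\times p}$, $\boldsymbol U$, $\boldsymbol\varepsilon$ and $\boldsymbol g=(g(U_1),\dots,g(U_n))^{\mathrm T}$ collect $n$ observations from (1). Write $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$ and $p_0=|\mathcal M_{\mathcal T}|$.

Let $\mathbf P$ be an orthogonal projection determined by $\boldsymbol U$, such as the projection onto a spline space (Xie & Huang, 2009). Set $\widetilde{\boldsymbol Y}=(\mathbf I-\mathbf P)\boldsymbol Y$, and let $\widetilde{\boldsymbol x}_j$ be the $j$th column of $(\mathbf I-\mathbf P)\mathbf X$. Here we depart from Li et al. (2017), who profile with a local linear smoother. The choice $\mathbf P=0$, $g=0$ gives the ordinary linear model.

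[S1] Start from the empty model.

[S2] Compute the least squares residual $\boldsymbol r$ of $\widetilde{\boldsymbol Y}$ on the current model, and add the index maximising $|\widetilde{\boldsymbol x}_j^{\mathrm T}\boldsymbol r|$.

[S3] Repeat S2 until $p_0+K$ indices have been chosen. Call the list $\widehat{\mathcal M}$ and the final residual $\widehat{\boldsymbol r}$.

The index added in S2 is the first to enter a Lasso that leaves the current model unpenalised (Luo & Chen, 2014). Ties have probability zero in our setting, so SPLasso is orthogonal matching pursuit on the profiled data. Writing the length as $p_0+K$ is only a convention, and the procedure does not use $p_0$.

We run the procedure a second time with response $\boldsymbol Y'=\boldsymbol Y+\tau\boldsymbol d$, where $\|\boldsymbol d\|=1$. The main example is the last coordinate vector $\boldsymbol d=\boldsymbol e_n$, so that only one response changes. Primes refer to the second run. The number of replaced predictors is
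$$D=|\widehat{\mathcal M}\setminus\widehat{\mathcal M}'|.$$

## 3. Asymptotic properties

Fix $\delta>0$. In the following conditions, $c_0$ is a sufficiently small and $C_0$ a sufficiently large constant, both depending only on $\delta$.

(C1) The entries of $\mathbf X$ are independent $\mathcal N(0,1)$ variables, $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2\mathbf I)$, and $\mathbf X,\boldsymbol\varepsilon,\boldsymbol U$ are independent.

(C2) $\operatorname{rank}\mathbf P\le n/2$ and $\|(\mathbf I-\mathbf P)\boldsymbol g\|=o_P(\sigma\sqrt n)$.

(C3) $p\ge n^{1+\delta}$ and $\ln p\le n^{3/10}$.

(C4) $p_0\ln p\le c_0n$ and $\min_{j\in\mathcal M_{\mathcal T}}|\beta_j|\ge C_0\sigma\sqrt{\ln p/n}$.

(C5) $\sqrt n(\ln n)^2/\ln p\le K\le c_0n/\ln p$.

(C6) The vector $\boldsymbol d$ is determined by $\boldsymbol U$, and $\|(\mathbf I-\mathbf P)\boldsymbol d\|\ge1/2$ with probability tending to one. The triple $(\tau,\boldsymbol\varepsilon,\boldsymbol U)$ is independent of $\mathbf X$.

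The upper bound in (C3) is that of Li et al. (2017), and for fixed $\sigma$ their conditions on $\boldsymbol\beta$ imply (C4). Under (C1)–(C4) the first $p_0$ steps select $\mathcal M_{\mathcal T}$ with probability tending to one (Lemma A.1). Screening therefore succeeds, and $D$ concerns the other $K$ entries of the list.

Below, $c$ and $C$ are positive constants depending only on $\delta$. If $\tau$ is random, inequalities for it need only hold with probability tending to one.

**Theorem 3.1.** *Suppose that (C1)–(C6) hold and $\tau=o_P(\tau_c/\ln n)$. Then $\Pr(D=0)\to1$.*

**Theorem 3.2.** *Suppose that (C1)–(C6) hold and*
$$\tau_c(\ln n)^3\le|\tau|=o_P\big(\sigma\sqrt{w\ln p}\big).\tag{3}$$
*Let $D^*=\min\{K,K^2(\ln p)^2/n\}$. Then, with probability tending to one,*
$$cD^*\le D\le CD^*,\qquad c\sigma^2D^*\ln p\le\|\widehat{\boldsymbol r}-\widehat{\boldsymbol r}'\|^2\le C\sigma^2D^*\ln p.$$

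The ratio of the two scales in (3) is $K\sqrt w/(\ln n)^3$, which is at least a power of $n$. For comparison, the residual of the Lasso with a fixed penalty is a nonexpansive function of the response (Tibshirani & Taylor, 2012), so it moves by at most $|\tau|$.

The next theorem counts the irrelevant predictors that the two lists share.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, with probability tending to one,*
$$c\min\{K,m\}\le K-D\le C\Big\{m+(\ln n)^{11/4}\,\frac{K\tau_c}{|\tau|}\Big\}.$$
*Consequently, $D/K\to0$ in probability if and only if $K/m\to0$, and $D/K\to1$ in probability if and only if $K/m\to\infty$.*

**Corollary 3.4.** *Suppose that (C1)–(C5) hold and that $\boldsymbol d=\boldsymbol e_n$ satisfies the norm bound in (C6). The following hold with probability tending to one.*

*(i) If $\varepsilon_n$ is replaced by an independent copy, then $cD^*\le D\le CD^*$ and $c\min\{K,m\}\le K-D\le C\min\{K,m\}$.*

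*(ii) Any given rule that computes a set $\widehat{\mathcal S}$ from $(\mathbf X,\boldsymbol U,Y_1,\dots,Y_{n-1})$ satisfies $|\widehat{\mathcal M}\triangle\widehat{\mathcal S}|\ge cD^*$. In particular, this applies to SPLasso with the last observation deleted.*

## 4. Conclusion and discussion

Under (C1)–(C6), the sensitivity of SPLasso has an all-or-nothing form, up to logarithmic factors in the perturbation size. For $K$ of order $n/\ln p$, the critical size is of order $\sigma(\ln p)^{3/2}/n$. The variation comes from the greedy path itself, since the design is uncorrelated and every relevant predictor is found. Agreement between nearly identical samples is also no guarantee of relevance: of order $\min\{K,m\}$ irrelevant predictors survive when a response is redrawn.

The results are asymptotic and we report no numerical study. We have not treated correlated predictors, weak signals, the local linear smoother, profile forward regression, or a list length chosen by EBIC. A factor $(\ln n)^4$ separates Theorems 3.1 and 3.2, and we do not identify the limit of $D/K$ when $K/m$ converges to a positive constant.

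## Appendices

We drop boldface and take $n$ large. The notation $A\asymp B$ means $cB\le A\le CB$. Let $W$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Put
$$z=\sqrt{\ln p},\qquad s_h=z\sqrt{h/n},\qquad w(k)=\min\{k^2/m,m\}.$$
Note that $s_m=1/z$.

## Appendix 1. Some lemmas

**Lemma A.1.** *Under the conditions of Theorem 3.1 or 3.2, with probability tending to one, the first $p_0$ steps of each run select $\mathcal M_{\mathcal T}$.*

*Proof.* As in Tropp and Gilbert (2007), consider the run restricted to $\mathcal M_{\mathcal T}$. Its residuals $r$ are independent of the irrelevant columns. By a union bound, all irrelevant scores along it are at most $3z\|r\|$.

Let $\hat\beta$ be the least squares estimate on $\mathcal M_{\mathcal T}$. The eigenvalues of the corresponding Gram matrix are of order $n$. Given the other columns and $g+\varepsilon$ (or $g+\varepsilon+\tau d$), the error $\hat\beta_j-\beta_j$ is a centred normal variable of variance at most $C\sigma^2n$, divided by a chi-square variable of order $n$. Hence $\min_j|\hat\beta_j|\ge C_0\sigma z/(2\sqrt n)$ with probability tending to one.

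If $R$ is the set of remaining relevant indices, then
$$\sum_{j\in R}\hat\beta_j\langle\tilde x_j,r\rangle\ge cn\|\hat\beta_R\|^2,\qquad \|r\|\le C\sqrt n(\|\hat\beta_R\|+\sigma).$$
So the largest relevant score is at least $c\sqrt n\min\{p_0^{-1/2},\min_j|\hat\beta_j|/\sigma\}\|r\|$. By (C4) this exceeds $3z\|r\|$. □

**The reduced problem.** Let $E$ be the orthogonal complement of the range of $\mathbf P$ and the relevant columns. Its dimension is at least $n/3$. Condition on $U,\varepsilon,\tau$ and the relevant columns. The projections $x_1,\dots,x_q$ onto $E$ of the $q=p-p_0$ irrelevant columns are independent standard normal vectors in $E$.

Let $y,y'$ be the projections of $Y,Y'$ onto $E$, scaled to unit length. With probability tending to one, the unscaled projections have length of order $\sigma\sqrt n$. Also, the projection of $d$ onto $E\cap y^\perp$ has length of order one. Thus
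$$\eta:=\|y-y'\|\asymp|\tau|/(\sigma\sqrt n).$$
By Lemma A.1 it suffices to study rule S2 on $x_1,\dots,x_q$ for fixed $y\ne y'$. Theorem 3.1 concerns $\eta=o(s_1/(K\ln n))$. Condition (3) becomes $c(\ln n)^3s_1/K\le\eta=o(s_w)$. In both cases $z\eta\to0$.

We run $2K$ steps, numbered from $0$. Step $i$ selects $j_i$, and $M_i=\{j_0,\dots,j_{i-1}\}$. Let $r_i$ be the residual of $y$ on $M_i$, and set
$$a_i=r_i/\|r_i\|^2,\quad T_i=\|a_i\|^2,\quad u_i=a_i/\sqrt{T_i},\quad H_i(x)=\langle x,a_i\rangle,\quad t_i=|H_i(x_{j_i})|.$$
For $i\le l$ we have $\langle a_i,a_l\rangle=T_i$. Hence, for a fresh standard normal vector $x$, the sequence $H_i(x)$ is a Brownian motion observed at the times $T_i$. Also $\langle y,a_i\rangle=1$.

We say that step $i$ *captures* $x$ if $H_i(x)\ge t_i$. Let $\mathcal C_k$ be the set of points captured by some step $i<k$. Let $\gamma$ be the standard Gaussian measure on $E$, and call $\nu=2q\gamma$ the *mass*. Finally, let $D_k=|M_k\setminus M_k'|$, and let $\mathcal A$ consist of all the $a_i$ and $a_i'$.

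**Lemma A.2.** *Let $\epsilon_0$ be a sufficiently small constant depending on $\delta$. With probability tending to one, the following hold for both runs.*

*(a) Take $y$, the normalised component of $y'$ orthogonal to $y$, and any $4K$ of the vectors $x_j/\sqrt n$. Their Gram matrix has eigenvalues in $[c,C]$.*

*(b) $t_i\asymp z$, $\;T_{i+1}-T_i\asymp s_1^2$, and $1\le T_i\le1+Cc_0\le 2$.*

*(c) If either run selects $j$, then $|\langle x_j,y\rangle|\asymp z$. Put $\bar x_j=x_j/\langle x_j,y\rangle$. For $a\in\mathcal A$, the product $\langle\bar x_j,a\rangle$ is zero if $j$ belongs to the model that defines $a$, and lies in $[0.9,1.1]$ otherwise.*

*(d) The complement of $\mathcal G=\{x:\max_{a\in\mathcal A}|\langle x,a-y\rangle|\le\epsilon_0z\}$ has mass at most $p^{-2}$.*

*(e) Fix in advance at most $n^2$ nondecreasing maps $i\mapsto b(i)\in\{0,\dots,2K\}$. For each of them and each interval $I$, put*
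$$N=\#\{i\in I:j_i\notin M'_{b(i)}\},\qquad \Lambda=\sum_{i\in I}\nu\big(\mathcal C_{i+1}\setminus(\mathcal C_i\cup\mathcal C'_{b(i)})\big).$$
*Then $|N-\Lambda|\le C\sqrt{(\Lambda+\ln n)\ln n}$.*

*Proof.* Part (a) follows from the restricted isometry property of Gaussian matrices (Vershynin, 2018), together with $\max_j|\langle x_j,v\rangle|\le2z$ for any fixed unit vector $v$. It gives $\|y-r_i\|^2\le Cs_i^2$, hence the bound on $T_i$. It also gives $T_{i+1}-T_i\asymp t_i^2/n$.

Until $j$ is selected, a run agrees with the run from which $x_j$ has been removed. Along the latter, $H_i(x_j)$ is a Brownian motion, which we stop at time $1+Cc_0$. For small $c_0$, the reflection principle and a union bound give
$$|\langle x_j,a-y\rangle|\le\epsilon_0z\quad\text{whenever $j$ is not in the model defining $a\in\mathcal A$.}\tag{A.1}$$
Thus $t_i\le3z$. The same calculation for a fresh $x$ proves (d).

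We first prove (e) with $q\gamma$ in place of $\nu$, and with the symmetric sets $\mathcal C_k\cup(-\mathcal C_k)$ in place of $\mathcal C_k$, in both runs.

Suppose for the moment that the number of columns is Poisson with mean $q$. Interleave the runs so that exactly $b(i)$ steps of the second precede step $i$ of the first. At each stage, the columns selected by neither run form a Poisson process of intensity $q\gamma$ outside the region captured so far.

At a step of the first run, scan the scores of these columns downwards. Stop at the first column found, or at the best score of a column already revealed. The number found is $1\{j_i\notin M'_{b(i)}\}$, and its compensator is the measure of the newly captured region. Therefore
$$\mathrm E\exp\{\lambda N-(e^\lambda-1)\Lambda\}\le1.$$
Apply Markov's inequality with $\lambda=\pm2^{-r}$, $1\le2^r\le n$, and take a union bound. With probability tending to one, $|N-\Lambda|\le|\lambda|\Lambda+6\ln n/|\lambda|$ in all cases. Optimising over $\lambda$ gives the stated bound.

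This event depends only on the at most $4K$ selected columns. Given these, the number of other columns is Poisson. So the conditional probability that the total equals $q$ is at most $\{2\pi(q-4K)\}^{-1/2}$, while the unconditional probability is at least $1/(e\sqrt q)$. Conditioning on exactly $q$ columns therefore at most doubles the failure probability.

Taking $b\equiv0$ gives $2q\bar\Phi(t_i/\sqrt{T_i})\le3K$, so $t_i\ge cz$ by (C3). This completes (b), and (A.1) then gives (c). Finally, a point of $\mathcal G$ can be captured only if $\langle x,y\rangle>0$. By (d), the symmetric and one-sided versions of $\Lambda$ differ by $O(p^{-2})$. □

From now on we work on this event, with all constant maps included in (e). Two consequences will be used often.

First, let $F\subset M_k\setminus M_l'$ be nonempty, and let $v_F$ be the unit vector along $\sum_{j\in F}\bar x_j$. By (a) and (c),
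$$\langle v_F,a_i\rangle=0\ \ (i\ge k),\qquad \langle v_F,a_i'\rangle\ge cs_{|F|}\ \ (i\le l),\qquad \max_{a\in\mathcal A}|\langle v_F,a\rangle|\le Cs_{|F|}.\tag{A.2}$$

Second, let $f_i=\nu(\mathcal C_{i+1}\setminus\mathcal C_i)$. By (e), every interval $I$ satisfies
$$\sum_{i\in I}f_i=|I|+O\big(\sqrt{(|I|+\ln n)\ln n}\big).\tag{A.3}$$

Now define $N_i(t)=\nu\{x\notin\mathcal C_i:H_i(x)>t\}$, with density $\mu_i=-dN_i/dt$. Then $f_i=N_i(t_i)$, and independence of Brownian increments gives
$$N_{i+1}(t)=\mathrm E\big(N_i(t+\sqrt{T_{i+1}-T_i}\,W)-f_i\big)_+.\tag{A.4}$$
The probability of $x\notin\mathcal C_i$ given $H_i(x)=t$ is nonincreasing in $t$, by the Brownian bridge representation. Hence
$$\mu_i\text{ is nonincreasing on }[0,\infty),\qquad \mu_i(t)\ge tN_i(t)/T_i.\tag{A.5}$$
Define $\theta_i(r)$ by $N_i(\theta_i(r))=r$. Since $\nu(\mathcal C_i)\le3K$, we have $\theta_i(r)\asymp z$ for $1\le r\le n$.

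**Lemma A.3.** *For $\ln n\le h\le2m$,*
$$\mu_i\le C(N_i+h)/s_h.\tag{A.6}$$
*Moreover, for every $t$ and $\lambda\ge0$,*
$$\nu\Big\{x\notin\mathcal C_i:\ H_i(x)\le t,\ \max_{i\le l\le i+h}H_l(x)\ge t+\lambda s_h\Big\}\le C(N_i(t)+h)e^{-c\lambda^2}.\tag{A.7}$$

*Proof.* Let $\psi(r)=2A\sqrt r+Zr$. Suppose that $N\ge0$ is nonincreasing and its density satisfies $\mu\le\psi(N+B)$. Let $\varsigma\le\min\{\sqrt B/A,1/Z\}$ and $\tilde N(t)=\mathrm EN(t+\varsigma W)$. We claim that, for an absolute constant $c_1\in(0,1)$,
$$\tilde\mu\le\psi(\tilde N+B-c_1A^2\varsigma^2).\tag{A.8}$$

Fix $t$ and put
$$V=\sqrt{N(t+\varsigma W)+B},\quad G^2=\mathrm EV^2,\quad S=\frac{\mu(t+\varsigma W)}{2V},\quad b=A+ZG/2.$$
Then $0\le S\le A+ZV/2$, and $|dV/dW|=\varsigma S\le3V/2$. It follows that $V\ge cG$ on $\{|W|\le1\}$, with an absolute constant. We have the identity
$$\psi(G^2)-\tilde\mu(t)=2A(G-\mathrm EV)+2\mathrm E\{V(A+ZV/2-S)\},$$
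in which both terms are nonnegative.

Suppose that $S\le(A+ZV/2)/2$ with conditional probability at least one half on $\{|W|\le1\}$. Then the second term is at least $cGb$.

Otherwise $\mathrm ES\ge cb$. Gaussian integration by parts gives $\operatorname{var}V\ge\varsigma^2(\mathrm ES)^2$. The first term is then at least $A\operatorname{var}(V)/G\ge cA^2\varsigma^2b/G$.

Since $G^2\ge A^2\varsigma^2$, the difference is at least $cA^2\varsigma^2b/G$ in both cases. As $\psi(G^2)-\psi(G^2-\Delta)\le2\Delta b/G$ for $0\le\Delta\le G^2$, claim (A.8) follows.

Take $Z=Cz$, so that $\mu_0\le Z(N_0+1)$. Take $A=C/s_1$, so that $c_1A^2(T_{i+1}-T_i)\ge2$. Let $B_0\ge1$ be a constant bounding $A^2(T_{i+1}-T_i)$. Note that $Zs_1\to0$.

In (A.4), the subtraction of $f_i$ raises $B$ by $f_i$, and the convolution lowers it by $2$. Thus $\mu_i\le\psi(N_i+B_i)$, where $B_{i+1}=\max\{B_0,B_i+f_i-2\}$. By (A.3), $B_i\le C\ln n$. Now (A.6) follows from $2\sqrt r\le(r+h)/\sqrt h$ and $Z\le C/s_h$.

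Integrating (A.6) gives $\mu_i(t-us_h)\le Ce^{Cu}(N_i(t)+h)/s_h$ for $u\ge0$. From that level, the probability of reaching $t+\lambda s_h$ within $h$ steps is at most $2e^{-c(u+\lambda)^2}$. Integration over $u$ proves (A.7). □

It follows that, for $(\ln n)^3\le h\le2m$,
$$\theta_i(4h)\le\min_{i\le l<i+h}t_l\le\theta_i(h/2)+Cs_h.\tag{A.9}$$
Indeed, a threshold below $\theta_i(4h)$ would cause mass at least $2h$ to be captured in these steps, contrary to (A.3). On the other hand, (A.3) requires mass at least $h/4$ to be captured from below $\theta_i(h/2)$, and (A.7) then gives the upper bound.

**Lemma A.4.** *If $(\ln n)^3\le h\le w(k)/2$, then $\mu_k\ge ch/s_h$ on $[0,\theta_k(h/2)]$.*

*Proof.* We descend through the scales. Consider a block of $J$ steps from $i$ to $l=i+J$, where $(\ln n)^3\le J\le m$, and put $s=s_J$. Let $\Lambda$ be a large constant. Suppose that
$$\mu_i(\theta_i(J/2))\ge\rho,\qquad \kappa:=\rho s/J\le1/\Lambda,\qquad s/\kappa\le3\Lambda/z.$$
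We claim that $\mu_l(t)\ge(1-\kappa)\rho$ at $t=\theta_l(J/8)$.

We may assume $\mu_l(t)<\rho$. Then (A.5) gives $N_l(t+s/(16\kappa))\ge J/16$. Apply (A.7) at any step $i'$ of the block, with level $t_{i'}$. Since $f_{i'}\le C\ln n$, we obtain $t_{i'}\ge t+s/(16\kappa)-Cs$. By (A.9), the same bound holds for $\theta_i(J/2)$ with a larger $C$.

For large $\Lambda$, all these levels exceed $t+s/(20\kappa)$. Hence $\mu_i\ge\rho$ within distance $s/(20\kappa)$ of $t$. Run the Brownian increments backwards from $t$. The path stays within this distance with probability at least $1-Ce^{-c/\kappa^2}\ge1-\kappa$, and such a path is not captured. This proves the claim.

Let $J_r=4^rh$, and let $R$ be the largest $r$ with $J_r\le\min\{k,m\}/2$. Put
$$k_r=k-\sum_{r'=1}^rJ_{r'},\qquad \frac1{\rho_r}=\frac{\Lambda}{zJ_R}+\Lambda\sum_{r'=r}^{R-1}\frac{s_{J_{r'}}}{J_{r'}}.$$
By (A.5), $\mu_{k_R}(\theta_{k_R}(J_R/2))\ge\rho_R$.

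At each scale, $\kappa=\rho_rs_{J_r}/J_r$ meets the requirements of the claim. Moreover $\rho_{r-1}=\rho_r/(1+2\Lambda\kappa)\le(1-\kappa)\rho_r$. Induction gives $\mu_k(\theta_k(h/2))\ge\rho_0$.

Finally, $h\le w(k)$ implies $h/s_h\le z\min\{k,m\}$, so $1/\rho_0\le Cs_h/h$. The lemma follows from (A.5). □

**Lemma A.5.** *Define $z_m\asymp z$ by $2q\bar\Phi(z_m)=m$. Then $t_i/\sqrt{T_i}\ge z_m-C/z$ for all $i$.*

*Proof.* Let $i$ minimise $t_i/\sqrt{T_i}$, and condition on $H_i(x)=t\in[t_i,t_i+1/z]$. For $l<i$, $H_l(x)$ is $tT_l/T_i$ plus a Brownian bridge. Also
$$t_l-tT_l/T_i\ge t_i\big(\sqrt{T_l/T_i}-T_l/T_i\big)-1/z\ge cz(T_i-T_l)-1/z.$$
So, with probability at least one half, no step $l\le i-Cm$ captures $x$. By (A.3), the slab $\{t_i\le H_i\le t_i+1/z\}$ therefore has mass at most $Cm$. Hence $2q\bar\Phi(t_i/\sqrt{T_i})\le Cm$, which proves the lemma. □

The next lemma converts a small difference between the residuals into disagreements that persist.

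**Lemma A.6.** *Let $h$ be a multiple of $5$ with $5(\ln n)^3\le h\le w(k)/2$, and let $k+h\le l\le2K$. Suppose that either $l\le k+3h$ or $h\ge m/64$. Suppose also that $D_l\le\Lambda h$ for a constant $\Lambda\ge1$. Let $\|v\|\le1$ and $0<\alpha\le s_h$ satisfy*
$$\max_{a\in\mathcal A}|\langle v,a\rangle|\le Cs_h,\qquad \langle v,a_i\rangle=0,\quad\langle v,a_i'\rangle\ge\alpha\quad(k\le i<k+h).$$
*Then the set*
$$\mathcal E=\big\{\mathcal C_{k+h}\setminus(\mathcal C_k\cup\mathcal C_l')\big\}\cup\big\{\mathcal C'_{k+h}\setminus(\mathcal C_k'\cup\mathcal C_l)\big\}$$
*has mass at least $c(\Lambda)h\alpha/s_h$. The same holds with the runs exchanged.*

*Proof.* Constants may depend on $\Lambda$. Put $s=s_h$, $J=h/5$, $k_*=k+2J$ and $\theta=\theta_{k_*}(J/2)$. Call $[k,k+h)$ the window.

*Step 1: points near the boundary.* By (A.9), there is $i_*\in[k_*,k_*+J)$ with $t_{i_*}\le\theta+Cs$. By Lemma A.4, $\theta_{k_*}(12h)\ge\theta-Cs$.

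If $l\le k+3h$, the lower bound in (A.9) gives $t_i\ge\theta-Cs$ for $k_*\le i<l$. If $h\ge m/64$, then $\theta\le(z_m+C/z)\sqrt{T_{k_*}}$. Lemma A.5 then gives $t_i\ge\theta-Cs+cz(T_i-T_{k_*})$ for all $i\ge k_*$.

The points outside $\mathcal C_{k_*}$ with $\theta_{k_*}(J)\le H_{k_*}\le\theta$ have mass $J/2$, and their later increments are Brownian. So in either case there is a set $\Omega_0\subset\mathcal G$ of mass at least $ch$ on which
$$|H_{k_*}-\theta|\le Cs,\qquad H_{i_*}-t_{i_*}\ge-Cs,\qquad \max_{i<l}(H_i-t_i)\le Cs.\tag{A.10}$$
On $\Omega_0$ we have $\langle x,y\rangle\asymp z$.

*Step 2: the second run.* Consider the part of $\Omega_0$ on which $\max_{i<l}(H_i'-t_i')>\lambda s$. Translate it by $-rC_1sy$ for $1\le r\le\lambda/(2C_1)$.

For a large constant $C_1$, (A.10) shows that the translates are disjoint and lie in $\mathcal C_l'\setminus\mathcal C_l$. Each translation increases the Gaussian density. Since $\nu(\mathcal C_l'\setminus\mathcal C_l)\le3\Lambda h$, this part has mass at most $Ch/\lambda$. Fix a large $\lambda$ and remove it. What remains is a set $\Omega_1$ of mass at least $ch$.

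*Step 3: a direction that isolates the window.* Choose four sets of $J$ indices each:
$$F_1\subset M_{k+h}\setminus M_{i_*},\quad F_2\subset M'_{k+h}\setminus M_{i_*},\quad F_3\subset M_{i_*}\setminus M_k,\quad F_4\subset M_{i_*}\setminus M_k'.$$
They exist by cardinality, and may overlap. For a large constant $A$, put
$$e=\frac{As}{J}\Big(\sum_{F_1}\bar x_j+\sum_{F_2}\bar x_j-\sum_{F_3}\bar x_j-\sum_{F_4}\bar x_j\Big).$$

We use Lemma A.2(c) to bound the contribution of each set to $\langle e,a-a_{i_*}\rangle/(As)$. Each of $F_1,F_2$ contributes at most $0.2$, and each of $F_3,F_4$ at most $0$. If $a$ belongs to a step of either run outside the window, one of the four contributes at most $-0.9$. Therefore
$$\langle e,a-a_{i_*}\rangle\le-As/2\quad\text{outside the window}.\tag{A.11}$$
Also $|\langle e,a\rangle|\le5As$ for all $a\in\mathcal A$, and $\|e\|\le CA$.

*Step 4: disagreement on a plane.* Fix $x\in\Omega_1$, and consider
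$$x(\xi,\zeta)=x+e+\xi v+\zeta y,\qquad|\xi|\le1.$$
The window of the first run captures this point exactly when $\zeta\ge\zeta_1$, where $\zeta_1$ does not depend on $\xi$. By (A.10),
$$-(C+5A)s\le\zeta_1\le Cs-\langle e,a_{i_*}\rangle,$$
with $C$ independent of $A$. Note that $\langle y,a\rangle=1+O(\eta)$ on $\mathcal A$. By (A.10), Step 2 and (A.11), we can fix $A$ so that no step $i<l$ of either run outside the window captures $x(\xi,\zeta)$ when $|\zeta-\zeta_1|\le s$.

The window of the second run captures the point exactly when $\zeta\ge\zeta_2(\xi)$, where $\zeta_2$ decreases at rate at least $\alpha/2$. Hence $|\zeta_2(\xi)-\zeta_1|\ge\alpha/4$ throughout $[1/2,1]$ or throughout $[-1,-1/2]$. It follows that $x(\xi,\zeta)\in\mathcal E$ on a subset of the rectangle $\{|\xi|\le1,\ |\zeta|\le Cs\}$ of area at least $\alpha/8$.

*Step 5: the cost of translation.* Let $b\in\{\pm e,\pm v\}$. For a large constant $C_2$, the set $\Omega_1+b-C_2sy$ lies in $\{x\notin\mathcal C_{k_*}:H_{k_*}\ge\theta-Cs\}$. By (A.6), this has mass at most $Ch$. The Gaussian density formula and $\langle x,y\rangle\ge0$ give
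$$\int_{\Omega_1}\exp(-\langle x,b\rangle)\,d\nu\le Ch.$$
So $|\langle x,e\rangle|+|\langle x,v\rangle|\le C$ on a set $\Omega_2\subset\Omega_1$ of mass at least $ch$.

For $x\in\Omega_2$, since $sz\le1$, the density at $x(\xi,\zeta)$ is at least $c$ times that at $x$, throughout the rectangle. Fubini's theorem now gives
$$\nu(\Omega_2)\frac\alpha8\le\iint\nu\{x\in\Omega_2:x(\xi,\zeta)\in\mathcal E\}\,d\xi\,d\zeta\le Cs\,\nu(\mathcal E).\qquad\square$$

Write $\Delta(k,l)=\max\{|M_k\setminus M_l'|,\,|M_k'\setminus M_l|\}$.

**Lemma A.7.** *Let $\kappa\le K$ be fixed in advance, with $w(\kappa)\ge(\ln n)^4$ and $\kappa\eta/s_1\ge(\ln n)^{11/4}$. There are $h_*\in(w(\kappa)/64,\,w(\kappa)/32]$ and consecutive blocks $[k,k+h_*]$ covering $[3\kappa/4,K]$, on each of which $\Delta(k,k+h_*)\ge ch_*$.*

*Proof.* Let $h_0=5\lceil(\ln n)^3\rceil$. We use throughout that
$$D_{k+3h}>3h\quad\text{implies}\quad\Delta(k+h,k+3h)\ge h.\tag{A.12}$$

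*The first disagreement.* By Lemma A.2(a), there is a unit vector $v$, orthogonal to $y$ and to all selected columns, with $\langle v,y'\rangle\asymp\eta$. Then $\langle v,a_i\rangle=0$ and $\langle v,a_i'\rangle\asymp\eta$ for all $i$. Multiply $v$ by $\min\{1,s_{h_0}/\eta\}$.

Divide $[\kappa/4,\kappa/2]$ into blocks $[k,k+h_0)$, discarding any remainder. We claim that some block has $\Delta(k+h_0,k+3h_0)\ge1$. By (A.12), we may assume that $D_{k+3h_0}\le3h_0$ for every block. Lemma A.6 then gives sets $\mathcal E$ whose masses sum to at least
$$c\kappa\min\{1,\eta/s_{h_0}\}\ge c(\ln n)^{5/4}.$$
Apply Lemma A.2(e) to both runs, with $b(i)=k+3h_0$ on each block. This proves the claim.

*Growth.* Let $h=2^rh_0\le w(k)/2$ and $k+3h\le2K$. Suppose that $\epsilon:=\min\{1,\Delta(k,k+h)/h\}$ is positive. We claim that
$$\Delta(k+h,k+3h)\ge ch\sqrt\epsilon.\tag{A.13}$$
By (A.12) we may assume $D_{k+3h}\le3h$. Exchanging the runs if necessary, choose $F\subset M_k\setminus M'_{k+h}$ with $|F|=\epsilon h$. By (A.2), Lemma A.6 applies to $v_F$ with $\alpha=c\sqrt\epsilon\,s_h$. It gives $\nu(\mathcal E)\ge ch\sqrt\epsilon\ge c(\ln n)^{3/2}$, and Lemma A.2(e) yields (A.13).

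The next block may have length $h$ or $2h$. In either case, (A.13) shows that its value of $\epsilon$ is at least $c\sqrt\epsilon/2$, where we may take $c\le1$.

Start from the first disagreement, where $\epsilon\ge1/h_0$. After $\lceil\ln\ln n\rceil$ blocks of length $h_0$ we have $\epsilon\ge c^2/8$, and this bound persists. Now double the block length until it reaches $h_*$, and keep it fixed thereafter. Since $w(k)\ge w(\kappa)/16$ for $k\ge\kappa/4$, all these lengths are admissible. The length $h_*$ is reached before step $3\kappa/4$. □

## Appendix 2. Proof of Theorem 3.1

Suppose that the runs agree before step $i$. Then $r_i'$ is proportional to $u_i+b_i$, where $b_i\perp u_i$ and $\|b_i\|\le3\eta$. The vector $b_i$ is determined by the first $i$ columns selected by the first run.

Define $z_K$ by $2q\bar\Phi(z_K)=4K$. The winning column satisfies $|\langle x_{j_i},u_i\rangle|\ge z_K$.

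Remove one column at a time, as in Lemma A.2, and use the independence of $\langle x,u_i\rangle$ and $\langle x,b_i\rangle$. With probability tending to one, for all $i<K$ and $j\notin M_i$:

- $|\langle x_j,b_i\rangle|\le9z\eta=o(1/z)$;
- $|\langle x_j,b_i\rangle|\le12\eta\sqrt{\ln n}$ whenever $|\langle x_j,u_i\rangle|\ge z_K-1/z$.

The second statement fails with probability at most $CK^2n^{-8}$. Consequently, the runs make the same choice at step $i$ unless the two largest values of $|H_i(x_j)|$ differ by at most $\omega=48\eta\sqrt{\ln n}$.

By (A.6) with $h=\ln n$, and since $f_i\le C\ln n$, every step satisfies
$$\nu\{x\notin\mathcal C_i:t_i-\omega\le H_i(x)<t_i\}\le C\omega\sqrt{\ln n}/s_1.\tag{A.14}$$
Whether (A.14) holds depends only on the first $i+1$ selections. If $j$ is the runner-up at step $i$, these selections are unchanged when $x_j$ is removed.

Condition on the other columns and sum over $j$. The probability that (A.14) holds and the gap at step $i$ is at most $\omega$ is bounded by the right side of (A.14). Summing over $i<K$ gives $CK\eta\ln n/s_1\to0$. □

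## Appendix 3. Proofs of Theorems 3.2 and 3.3

**Step 1: upper bound.** We show that, for a small constant $c_2$,
$$D_k\le C(k^2/m+kz\eta)\qquad\text{if }\sqrt m(\ln n)^2\le k\le\min\{K,c_2m\}.\tag{A.15}$$

Define $b_i$ by $2q\bar\Phi(b_i)=\nu(\mathcal C_i)$, and let $\mathcal H=\{x:\langle x,u_k\rangle\ge b_k\}$. Since $\mathcal C_{i+1}$ contains $\{H_i\ge t_i\}$, we have $b_{i+1}\le t_i/\sqrt{T_i}$.

Let $i=k-\lambda$ with $\lambda\ge w(k)$. By (A.3), $b_{i+1}-b_k\ge c\lambda/(kz)$. Take $x$ first captured at step $i$. Given its past, $\langle x,u_k\rangle$ is normal with variance at most $C\lambda s_1^2$, and its mean is at least
$$b_{i+1}\sqrt{T_i/T_k}\ge b_k+\frac{c\lambda}{kz}-\frac{C\lambda}{mz}\ge b_k+\frac{c\lambda}{2kz}.$$
So $x\notin\mathcal H$ with conditional probability at most $e^{-c\lambda/w(k)}$. Summing over blocks of $\lceil w(k)\rceil$ steps gives $\nu(\mathcal C_k\setminus\mathcal H)\le Cw(k)$. The two sets have equal mass, so $\nu(\mathcal C_k\triangle\mathcal H)\le Cw(k)$. The same holds for the second run.

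The residual $r_k$ has nonzero inner product with at most $D_k$ columns in $M_k\cup M_k'$, and each such product is $O(z)$. By Lemma A.2(a), $r_k$ is within $Cs_1\sqrt{D_k}$ of the residual of $y$ on $M_k\cup M_k'$. The same applies to $r_k'$ and $y'$. Hence
$$\|r_k-r_k'\|+\|u_k-u_k'\|\le C(s_1\sqrt{D_k}+\eta).\tag{A.16}$$
This inequality holds for every $k\le K$.

Rotating $\mathcal H$ through an angle $\vartheta$ changes a set of mass at most $Cq\phi(b_k)\vartheta\le Ckz\vartheta$. Also, Lemma A.2(e) gives
$$|\nu(\mathcal C_k)-\nu(\mathcal C_k')|\le C\sqrt{(D_k+\ln n)\ln n}.$$
Combine these bounds, use Lemma A.2(e) once more, and note that $kzs_1=\sqrt{w(k)}$. We obtain
$$D_k\le C\big\{w(k)+\sqrt{w(k)D_k}+kz\eta+\sqrt{(D_k+\ln n)\ln n}\big\},$$
which implies (A.15).

If $K\le c_2m$, then $Kz\eta=o(w)$, so $D_K\le CD^*$. For larger $K$ this bound is trivial. Next take $k=\min\{K,\lfloor c_3m\rfloor\}$ with $c_3$ small. Then (A.15) gives $D_k\le k/2$, and so $K-D_K\ge c\min\{K,m\}$.

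**Step 2: lower bound for $K=O(m)$.** Lemma A.7 with $\kappa=K$ gives
$$D_K\ge cw.\tag{A.17}$$

**Step 3: continued separation.** Put $\kappa=\max\{m,(\ln n)^{11/4}s_1/\eta\}$. We claim that, for every constant $\Lambda\ge1$, there is a constant $A$ such that
$$D_l\ge\Lambda m\qquad\text{for }A\kappa\le l\le K.\tag{A.18}$$
Suppose that $D_l<\Lambda m$. Lemma A.7 provides blocks of length $h_*>m/64$. Apply Lemma A.6, with horizon $l$ and the direction from (A.2), to each block inside $[\kappa,l]$.

The resulting sets $\mathcal E$ are disjoint subsets of $\mathcal C_l\triangle\mathcal C_l'$, each of mass at least $c(\Lambda)m$. But $\nu(\mathcal C_l\triangle\mathcal C_l')\le5\Lambda m$. Thus $l-\kappa\le C(\Lambda)m$, which proves (A.18).

**Step 4: separated runs rarely select the same column.** We show that, if $m\le k\le K$ and $D_k/m$ exceeds a large constant, then
$$\nu\big((\mathcal C_{k+\lceil m\rceil}\setminus\mathcal C_k)\cap\mathcal C_K'\big)\le Cm\,e^{-cD_k/m}.\tag{A.19}$$

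For every $l$,
$$|M_k\triangle M_l'|\ge\max\{|k-l|,\,2D_k-|k-l|\}\ge D_k.$$
By (A.2), $d_l:=z\|u_l'-u_k\|$ therefore satisfies $d_l^2\ge cD_k/m$.

We use the decomposition of Pickands (1969). Write $x=(z_m+\zeta/z)u_k+x^\perp$ and $\rho=z_m/z\asymp1$. Under $\nu$, the variable $\zeta$ has density at most $Cme^{-\rho\zeta}$, and $x^\perp$ is an independent standard normal vector in $u_k^\perp$. For a unit vector $u$,
$$z(\langle x,u\rangle-z_m)=\zeta\langle u,u_k\rangle-\rho z^2\|u-u_k\|^2/2+z\langle x^\perp,u\rangle.\tag{A.20}$$
Here $\langle u,u_k\rangle\in[1/2,1]$ for all normalised residuals $u$. Define
$$R_1=\max_{k\le i\le k+m}z|\langle x^\perp,u_i\rangle|,\qquad R_2=\max_l\{z\langle x^\perp,u_l'\rangle-\rho d_l^2/4\}.$$

The times $T_l'$ with $d_l\le r$ lie in an interval of length $Cr^2/z^2$. By the Sudakov–Fernique inequality, the maximum of $z\langle x^\perp,u_l'\rangle$ over these $l$ has mean at most $Cr$. By Gaussian concentration, it exceeds $Cr+t$ with probability at most $e^{-t^2/(2r^2)}$. Summing over dyadic $r$ gives $\Pr(R_2>t)\le Ce^{-ct}$. The same two inequalities give $\Pr(R_1>t)\le Ce^{-ct^2}$.

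By Lemma A.5 and (A.20), capture by the first run in the block forces $\zeta\ge-C(1+R_1)$. Capture by the second run forces $\zeta\ge cD_k/m$ or $R_2\ge cD_k/m$. So the mass in (A.19) is at most
$$Cm\big\{e^{-cD_k/m}+\mathrm E(e^{CR_1};\,R_2\ge cD_k/m)\big\}.$$
The Cauchy–Schwarz inequality gives (A.19).

**Step 5: conclusion.** Apply Lemma A.2(e) with $b\equiv0$ and $b\equiv K$, and subtract. For $k\le l\le K$,
$$|(M_l\setminus M_k)\cap M_K'|\le\nu\big((\mathcal C_l\setminus\mathcal C_k)\cap\mathcal C_K'\big)+C\sqrt{K\ln n}.\tag{A.21}$$
By (C3) and (C5), $\sqrt{K\ln n}=o(m)$.

Choose $\Lambda$ large, and let $k=\lceil A\kappa\rceil$. By (A.18), (A.19) and (A.21), $D_l\ge l/2$ for $4k\le l\le K$. With this improved bound, the right sides of (A.19) over consecutive blocks after step $4k$ sum to at most $Cm$. A second use of (A.21) gives
$$K-D_K\le C\kappa.$$
This is trivially true if $K<4k$, so it holds in all cases. It is the upper bound in Theorem 3.3.

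By (3), $\kappa\le m+o(K)$. Hence $D_K\ge K/2$ once $K/m$ exceeds a constant, and (A.17) gives $D_K\ge cD^*$ otherwise.

After rescaling, (A.2) with $F=M_K\setminus M_K'$ gives $\|\widehat{\boldsymbol r}-\widehat{\boldsymbol r}'\|\ge c\sigma z\sqrt{D_K}$. Likewise, (A.16) gives the upper bound $C(\sigma z\sqrt{D_K}+|\tau|)$, and $|\tau|=o(\sigma z\sqrt{D^*})$. This proves Theorem 3.2. The two equivalences in Theorem 3.3 follow from the bounds on $D$ and $K-D$. □

## Appendix 4. Proof of Corollary 3.4

In (i), $\tau\sim\mathcal N(0,2\sigma^2)$. Conditions (C3) and (C5) give
$$\tau_c(\ln n)^3=o(\sigma),\qquad w\ln p\to\infty,\qquad(\ln n)^{11/4}K\tau_c=o(\sigma m).$$
So (i) follows from Theorems 3.2 and 3.3.

For (ii), condition on everything except $\varepsilon_n$ and its copy. Then $\widehat{\mathcal S}$ is fixed, while $\widehat{\mathcal M}$ and $\widehat{\mathcal M}'$ are independent and identically distributed. We have
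$$2D\le|\widehat{\mathcal M}\triangle\widehat{\mathcal S}|+|\widehat{\mathcal M}'\triangle\widehat{\mathcal S}|.$$
Jensen's inequality therefore gives
$$\Pr\big(|\widehat{\mathcal M}\triangle\widehat{\mathcal S}|<cD^*\big)^2\le\Pr(D<cD^*)\to0.\qquad\square$$
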